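\documentclass[11pt,reqno]{amsart}
\usepackage{a4,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\let\Im\undefined
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[A universal mobility edge for band operators]{A universal mobility edge for block band operators of growing width with subgaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

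\begin{abstract}
We study real symmetric, block tridiagonal random operators on $\ell^2(\N)$ whose band width at the site $x$ grows like $x^\alpha$, $0<\alpha<1$. Up to normalization, the entries are independent copies of an arbitrary centered subgaussian variable of variance one, so Bernoulli entries are allowed. Apart from a finite-dimensional space spanned by finitely supported eigenvectors, the spectrum in $(-2,2)$ is almost surely pure point for $\alpha<\frac12$ and purely absolutely continuous for $\alpha>\frac12$. For $\alpha=\frac12$, we find an explicit function $\gamma(E)$, independent of the law of the entries, such that the spectrum is pure point where $\gamma>1$ and singular continuous where $\gamma<1$. In the second region, the spectral measures have local dimension exactly $1-\gamma(E)$, and wave packets averaged up to time $T$ live on the sites $x=T^{1+o(1)}$. The proof replaces spectral averaging by an approximate martingale for the spectral density, which is controlled at all bulk energies at once.
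\end{abstract}

\maketitle
\tableofcontents

\section{Band operators of growing width: The problem and the main results}\label{sec:intro}

Fix $0<\alpha<1$, $w>0$ and $0<\theta<\frac12$. Let $W_1\le W_2\le\cdots$ be positive integers with
\begin{equation}\label{eq:width}
\lim_{k\to\infty}k^{-\delta}W_k=w,\qquad \delta:=\frac{\alpha}{1-\alpha}.
\end{equation}
We cut $\N$ into consecutive \emph{layers} of $W_1,W_2,\dots$ sites, so that the layer containing $x$ has size of order $x^\alpha$. The projection onto layer $k$ is $P_k$, and $P_{>n}$, $P_{\le n}$, $P_{(n,n']}$ are the corresponding sums. The standard basis is $(e_x)$. With $\psi_k:=P_k\psi$ and $\psi_0:=0$, the operator is
\begin{equation}\label{eq:H}
(H\psi)_k=B_{k-1}^T\psi_{k-1}+A_k\psi_k+B_k\psi_{k+1}.
\end{equation}
To normalize it, put $W_0:=0$ and
\[
\theta_k:=\theta\,W_{k-1}/W_k,\qquad \tau_k:=1-\theta_k,\qquad s_k:=\tau_k-\theta .
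\]
The entries of the symmetric matrix $A_k$ are $(s_k/W_k)^{1/2}\omega_{xy}$, and those of the $W_k\times W_{k+1}$ matrix $B_k$ are $(\theta/W_{k+1})^{1/2}\omega_{xy}$. The $\omega_{xy}=\omega_{yx}$ are real and, up to symmetry, independent and identically distributed. \emph{We assume only that they are subgaussian, with mean zero and variance one.} In every row of $H$ the variances add up to one. For $\theta=\frac13$, all the entries in the band of a distant row have asymptotically the same variance.

Since $\P\{\|A_k\|+\|B_k\|>C\}\le Ce^{-cW_k}$, the operator $H$ is almost surely bounded. Let $\cN$ be the span of its finitely supported eigenvectors. If $k$ is the last layer on which such a vector is nonzero, then $B_k^T$ has a kernel. This event has probability at most $e^{-cW_k}$ \cite[Theorem 1.2]{rv}, so $\dim\cN<\infty$ almost surely. If the law of $\omega_{xy}$ has no atoms, then $\cN=\{0\}$. We denote by $H'$ the restriction of $H$ to $\cN^\perp$.

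\subsection{Density of states}

The moment method, as in \cite{bmp}, shows that each moment $\av{e_x,H^je_x}$ converges in probability, as $x\to\infty$, to the corresponding moment of the semicircle law. Hence $[-2,2]\subset\sigma(H')$ almost surely. We write $m(z)$ for the Borel transform of the semicircle law and $\varrho:=\Im m$. Thus
\[
-1/m=z+m,\qquad |m|\le1,\qquad \varrho(E)=\tfrac12\sqrt{4-E^2}\quad\text{for }|E|<2 .
\]

\subsection{The transition at $\alpha=\frac12$ and earlier work}

For $N\times N$ band matrices of width $W=N^\alpha$, a transition at $\alpha=\frac12$ was predicted in \cite{cmi,fm}. Building on the localization bounds of \cite{schenker,psss}, Hislop and Krishna \cite{hk} found Poisson limit points of the local eigenvalue counts for Gaussian entries and $\alpha<\frac17$. Drogin \cite{drogin} has since proved localization on the scale $W^2$ for block matrices whose entries have smooth densities. Delocalization for $\alpha>\frac12$ is due to Yau and Yin \cite{yy} and to Erd\H os and Riabov \cite{er}. For Gaussian block matrices, Fan and Zou \cite{fz} proved Poisson statistics when $W^2\log N\ll N$, and Ghosal and Remy \cite{gr} described the crossover at $W^2\asymp N$. Drogin lists singular laws, such as the Bernoulli law, as an open problem.

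Our starting point is an observation in \cite{hk}: the ratio $\kappa_N\approx W^2/N$ of the localization length to the size of the system behaves as it does for Schr\"odinger operators with scaled disorder \cite{kvv}. In infinite volume, scaled disorder corresponds to decaying disorder, and there the crossover becomes a true change of spectral type \cite{dss,kls}. The operator \eqref{eq:H} is the band analogue of that model. We ask for its phase diagram, and whether the diagram depends on the law of the entries.

The closest result known to us is due to Sadel \cite{sadel}. He proved a transition of this kind for the Anderson model on antitrees, at the same growth rate $W_k\asymp k$. His operators have a single propagating channel, so they are governed by $2\times2$ transfer matrices, and his pure point result assumes an absolutely continuous law. See also \cite{breuer} for Jacobi matrices with growing coefficients and \cite{al} for the mobility edge on the Bethe lattice. In \eqref{eq:H} the number of channels is unbounded, the disorder is not weak, and the entries may be discrete.

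\subsection{Main results}

We begin with the noncritical exponents.

\begin{theorem}\label{thm:1}
Let $H$ be as in \eqref{eq:width}--\eqref{eq:H}, with subgaussian entries. The following hold almost surely.
\begin{enumerate}
\item If $\alpha<\frac12$, the spectrum of $H'$ in $(-2,2)$ is pure point. There is an orthonormal basis of the corresponding eigenvectors $\psi$ with $\|P_n\psi\|\le C_\psi\exp(-c_\psi n^{1-\delta})$, $c_\psi>0$.
\item If $\alpha>\frac12$, the spectrum of $H'$ in $(-2,2)$ is purely absolutely continuous.
\end{enumerate}
\end{theorem}

Our principal result concerns $\alpha=\frac12$, that is, $W_k\sim wk$. Define
\begin{equation}\label{eq:gamma}
\gamma(E):=\frac1{w\theta(4-E^2)},\qquad E_c:=\Big(4-\frac1{w\theta}\Big)_+^{1/2},
\end{equation}
so that $\gamma(E)<1$ exactly when $|E|<E_c$. Let $f_x$ be the projection of $e_x$ onto $\cN^\perp$, and let $\mu_x$ be its spectral measure.

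\begin{theorem}\label{thm:2}
Let $H$ be as in \eqref{eq:width}--\eqref{eq:H}, with subgaussian entries and $\alpha=\frac12$. The following hold almost surely.
\begin{enumerate}
\item In $\{E\in(-2,2):\gamma(E)>1\}$ the spectrum of $H'$ is pure point. There is an orthonormal basis of the corresponding eigenvectors with $\|P_{>n}\psi\|\le n^{1-\gamma(E)+o(1)}$, where $E$ is the eigenvalue of $\psi$.
\item In $(-E_c,E_c)$ the spectrum of $H'$ is purely singular continuous. For every $x$ and $\mu_x$-almost every $E\in(-E_c,E_c)$,
\[
\lim_{r\downarrow0}\frac{\log\mu_x([E-r,E+r])}{\log r}=1-\gamma(E).
\]
\item For every $\psi$ in the spectral subspace of $H'$ for $(-E_c,E_c)$ and every $\epsilon>0$,
\[
\lim_{T\to\infty}\frac2T\int_0^\infty e^{-2t/T}\,\big\|\big(P_{\le T^{1/2-\epsilon}}+P_{>T^{1/2+\epsilon}}\big)e^{-itH}\psi\big\|^2\,dt=0 .
\]
\end{enumerate}
\end{theorem}

\begin{remarks}
\begin{enumerate}
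\item Take $\theta=\frac13$ and layers of size $\sim c\sqrt x$, so that $c^2=2w$. The mobility edges are then $\pm(4-6/c^2)^{1/2}$ when $c^2>\frac32$. The number $c^2$ plays the role of $\kappa_N$.
\item By (3), the motion is diffusive in the layer index and reaches the sites $x=T^{1+o(1)}$. This is so however small the dimension $1-\gamma(E)$ is.
\item The space $\cN$ cannot be ignored. If $\omega_{xy}$ has an atom at zero, then $He_1=0$ with positive probability.
\item We treat the block profile, as in \cite{drogin,yy,fz}, and not the sharp cutoff of \cite{hk}. We prove nothing about local eigenvalue statistics or about energies outside $(-2,2)$.
\end{enumerate}
\end{remarks}

\subsection{Outline of the proof}

We replace everything beyond layer $n$ by its mean self-energy, which is absorbing. The resulting approximation of $\mu_x$ has a density $I_n(E)/\pi$. The proof has three steps.
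\begin{enumerate}
\item The ratio $I_{n+1}/I_n$ has conditional mean $1+O(W_n^{-5/4})$ and conditional variance $(4w\gamma(E)+o(1))/W_n$. The third and fourth moments of $\omega_{xy}$ drop out at this precision.
\item The state of the recursion, as a function of $E$, is a curve of polynomial length. So the exceptional events can be excluded for all energies at once. For $\alpha\ge\frac12$ this yields a conditional Wegner estimate on all scales, even for discrete entries.
\item For $\alpha=\frac12$, the measure $\mu_x$ lives on the set where $I_n\gtrsim n^{2\gamma}$. This set has length at most about $n^{-2\gamma}$, while the next $n$ layers hold about $n^2$ states. Comparing the two gives the threshold $\gamma=1$. A diffusive bound on the resolvent converts lengths $n$ into energy scales $n^{-2}$.
\end{enumerate}

Several ideas are borrowed. Approximating a spectral measure through a modified boundary condition goes back to Carmona \cite{carmona}. Trading absorption for randomness is a spatial version of the characteristic flow \cite{vsw,yy,er}. The use of moments of order near one comes from multiplicative cascades \cite{kp}; see \cite{cn} for their relation to random spectral measures. The passage from generalized eigenfunctions to dimension and dynamics follows Kiselev and Last \cite{kl}.

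\subsection{Contents}

Section \ref{sec:step} analyzes the addition of one layer. Section \ref{sec:density} iterates it and proves the moment bounds, the Wegner estimate and the diffusive bound. Both theorems are proved in Section \ref{sec:proofs}.

\section{Adding one layer: The resolvent with an absorbing boundary}\label{sec:step}

Fix $E_0<2$ and let $\cD:=\{z=E+i\eta:|E|\le E_0,\ 0\le\eta\le1\}$. On $\cD$ we have $\varrho\ge c$. Constants may depend on $E_0$ and on the model. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-n^{-D}$ for every $D$ and all large $n$. We write $\xi\prec\beta$, or $\xi=O_\prec(\beta)$, if $|\xi|\le n^\epsilon\beta$ w.o.p.\ for every $\epsilon>0$. All estimates are uniform in $z\in\cD$. When $\prec$ occurs in a hypothesis, a loss $n^{\epsilon}$ there causes a loss $n^{C\epsilon}$ in the conclusion.

\subsection{The approximating resolvents}

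Let $N_n:=W_1+\dots+W_n$. Let $H_n$ be the restriction of $H$ to the first $n$ layers, with $A_n$ replaced by zero. It is measurable with respect to $\cF_n:=\sigma(A_k,B_k:k<n)$, and we put $\E_n:=\E\{\,\cdot\,|\cF_n\}$. For $x\le N_n$, define
\begin{gather*}
G_n(z):=(H_n-z-\tau_nm(z)P_n)^{-1},\qquad \Gamma_n:=P_nG_nP_n,\\
u_n^x:=P_nG_ne_x,\qquad I_n^x:=\tau_n\varrho\,\|u_n^x\|^2 .
\end{gather*}
The matrix $G_n$ is complex symmetric, and
\begin{equation}\label{eq:ward}
\Im G_n=G_n^*(\eta+\tau_n\varrho P_n)G_n .
\end{equation}

At a real energy, a null vector of $G_n^{-1}$ vanishes on layer $n$ and lies in $\cN$. These vectors span a reducing subspace that is annihilated by $P_n$. Hence $P_nG_n$ extends continuously to $\cD$, and $\int I_n^x\,dE\le\pi$. For large $n$ the subspace equals $\cN$. Then $\av{f_x,G_n(z)f_x}$ is the Borel transform of a measure $\mu_{x,n}$ of mass at most one, with density $I_n^x/\pi$ on $(-2,2)$. Since $H_n-\tau_nmP_n\to H$ strongly,
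\begin{equation}\label{eq:weak}
\mu_{x,n}\to\mu_x\quad\text{weakly}.
\end{equation}
We also record that, for $f$ supported in the first $n$ layers,
\begin{equation}\label{eq:quasi}
\|(H-z)G_nf-f\|\le C(1+\|A_n\|+\|B_n\|)\,\|P_nG_nf\| .
\end{equation}

For the rest of this section we drop the index $n$ and write $+$ for $n+1$. Thus $W=W_n$, $\theta^+=\theta_{n+1}$, $P^+=P_{n+1}$, and so on, while $\theta$ remains the fixed parameter. We work on the two layers $n$ and $n+1$. The normalized traces over them are $\av\cdot$ and $\av\cdot^+$. Put
\[
Y:=\begin{pmatrix}A&B\\B^T&0\end{pmatrix},\quad S_{xy}:=\E Y_{xy}^2,\quad
\cS[R]:=\diag\big(s\av R+\theta\av R^+,\ \theta^+\av R\big),
\]
so that $\cS[R]_{xx}=\sum_yS_{xy}R_{yy}$. Define
\begin{gather*}
M:=\Gamma\oplus m,\qquad V:=Y+m\cS[1],\\
T:=(1+MV)^{-1},\qquad G:=TM,\qquad Q:=VT .
\end{gather*}
Then $G$ and $Q$ are symmetric, $T=1-MQ=1-GV$, and $G=M-MQM$. With $\widehat G_n:=G_n\oplus m$, we have $G_{n+1}^{-1}=\widehat G_n^{-1}+V$. Therefore $G_{n+1}=\widehat G_n-\widehat G_nQ\widehat G_n$, and in particular
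\begin{equation}\label{eq:rec}
\Gamma_{n+1}=P^+GP^+,\quad u^x_{n+1}=P^+Tu_n^x,\quad
I^x_{n+1}-I^x_n=-\Im\,(u_n^x)^TQu_n^x ,
\end{equation}
the last identity being for real $z$. At real energies these identities hold by continuity whenever $T$ exists.

We now condition on $\cF_n$. So $\Gamma$ is deterministic, and $\E$ is the expectation over $Y$. By \eqref{eq:ward}, $\Gamma$ is \emph{admissible}: it is symmetric and $\Im\Gamma\ge\tau\varrho\,\Gamma^*\Gamma$. This implies $\|\Gamma\|\le C$.

\begin{lemma}\label{lem:apriori}
Uniformly in admissible $\Gamma$, w.o.p.\ $T$ exists and
\[
\|Y\|+\|G\|+\|T\|+\|Q\|\le C .
\]
\end{lemma}

\begin{proof}
1. We claim that for every real symmetric $X$, with probability at least $1-Ce^{-cW}$,
\begin{equation}\label{eq:tall}
\|(X+A)\psi\|+\|B^T\psi\|\ge c\|\psi\|\quad\text{for all }\psi .
\end{equation}
It suffices to consider real unit vectors and the event $\|A\|+\|B\|\le K$. By \cite[Lemmas 3.3 and 3.4]{rv}, the sphere splits into two deterministic sets. On the compressible vectors, $\inf\|B^T\psi\|\ge c$ except with probability $e^{-cW}$. Each remaining vector has a set $\Sigma$ of coordinates, with $cW\le|\Sigma|\le W/2$, on which $|\psi_j|\asymp W^{-1/2}$.

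Fix such a $\psi$. Condition on all entries except $A_{ij}$ with $i\notin\Sigma$, $j\in\Sigma$, and $B_{ji}$ with $j\in\Sigma$. The coordinates of $(X+A)\psi$ outside $\Sigma$ and those of $B^T\psi$ are then independent, and there are at least $3W/2$ of them. Fix $\epsilon>0$. By the Berry--Esseen theorem, for large $W$ each has modulus at most $4\epsilon W^{-1/2}$ with probability at most $C\epsilon$. If the left side of \eqref{eq:tall} is at most $2\epsilon$, all but $W/4$ of them are this small. The probability of that is at most $C^W\epsilon^{5W/4}$.

A unit vector for which the left side is at most $\epsilon$ satisfies $\|X\psi\|\le K+1$. By the volume bound, the incompressible vectors with this property contain an $\epsilon$-net of size $(C/\epsilon)^W$ for the norm $K\|\psi\|+\|X\psi\|$. A union bound, with $\epsilon$ small, proves \eqref{eq:tall}.

2. Replace $V$ by $V-iW^{-10}$. By continuity we may assume that $\Gamma^{-1}=X-iX'-\tau m$, with $X,X'$ real symmetric and $X'\ge0$. Then $G=G_{(i)}$, where
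\[
G_{(t)}^{-1}:=\begin{pmatrix}X-tX'+A&B\\B^T&-z-\tau^+m\end{pmatrix}-iW^{-10}.
\]
For $\Im t\ge0$, the function $G_{(t)}$ is analytic and bounded by $W^{10}$. As in \cite{psss}, we represent it as a Cauchy average: $G_{(i)}=\int G_{(t)}\,dt/(\pi(1+t^2))$.

Let $t$ be real, and let $\psi$ be a unit vector with $\|G_{(t)}^{-1}\psi\|\le\epsilon$. Taking imaginary parts gives $\|P^+\psi\|\le C\sqrt\epsilon$. For small $\epsilon$ this contradicts \eqref{eq:tall} for $X-tX'$ and $P\psi$. So $\|G_{(t)}\|\le C$ except with probability $Ce^{-cW}$. By Markov's inequality, $\|G_{(i)}\|\le C+1$ w.o.p. A Neumann series removes the regularization.
\end{proof}

Inside expectations we always use $V-iW^{-10}$ in place of $V$. This makes all functions smooth and polynomially bounded. It changes them by $O(W^{-10})$ on the event of Lemma \ref{lem:apriori}, and we do not display these errors.

\subsection{Concentration and the cumulant expansion}

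Let $\partial=\partial_{xy}$ be the derivative with respect to the variable $Y_{xy}=Y_{yx}$, and let $\Delta:=\partial Y$. Then
\[
\partial T=-G\Delta T,\qquad\partial G=-G\Delta G,\qquad\partial Q=T^T\Delta T .
\]
Changing this variable by $\xi\prec W^{-1/2}$ replaces $T$ by $T-G\Delta'T$ and $G$ by $G-G\Delta'G$. Here $\Delta'=\xi\Delta+O_\prec(W^{-1})$ is supported on $\{x,y\}^2$.

Let $f,f',R,R'$ be deterministic vectors and matrices of bounded norm. By a \emph{form} we mean one of
\[
f^TQf',\qquad (Tf)^TRTf',\qquad (Tf)^*RTf',\qquad (Tf)^TRGR'Tf' .
\]
The change above alters a form by $O_\prec(W^{-1/2}\beta_x\beta_y+W^{-1}(\beta_x^2+\beta_y^2))$. Here $\beta$ is the sum of the entrywise moduli of finitely many random vectors, such as $Tf$ and $GRTf'$, so $\|\beta\|\prec1$. It alters $W^{-1}\Tr RG$ by $O_\prec(W^{-3/2}(|(GRG)_{xy}|+|(GRG)_{yx}|)+W^{-2})$.

The moment form of the Efron--Stein inequality \cite{bblm} states that $\|\Phi-\E\Phi\|_p\le C_p\|(\sum_i|\Phi-\Phi^{(i)}|^2)^{1/2}\|_p$, where $\Phi^{(i)}$ has the $i$th variable resampled. It gives
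\begin{equation}\label{eq:conc}
\Phi-\E\Phi\prec W^{-1/2}\ \text{ for forms},\qquad
\Phi-\E\Phi\prec W^{-1}\ \text{ for }\Phi=W^{-1}\Tr RG .
\end{equation}

Let $b$ be a bounded deterministic vector, let $v:=Tb$, and let $\ell$ be a vector depending on $Y$. We have $Qb=Yv+m\cS[1]v$. The cumulant expansion \cite{kkp} in each $Y_{xy}$ gives
\begin{equation}\label{eq:cum}
\E\,\ell^TQb=-\E\,\ell^TDv+\E\sum_{x,y}S_{xy}(\partial_{xy}\ell_x)v_y+\cE_2+\cE_3+\cE_4 .
\end{equation}
Here
\[
D:=\cS[G-m]+S'\circ G,
\]
where $S'$ is $S$ with its diagonal removed and $\circ$ is the entrywise product. Since $S$ is constant on blocks, $\|S'\circ G\|\le C\|G\|/W$. For $r=2,3$,
\[
\cE_r=W^{-(r+1)/2}\sum_{x,y}c_{r,xy}\,\E\,\partial_{xy}^r(\ell_xv_y),
\]
with bounded coefficients that depend only on the layers of $x$ and $y$. The remainder $\cE_4$ is bounded by the same sum with $r=4$ and absolute values, the derivative being maximized over changes of $Y_{xy}$ of size $O_\prec(W^{-1/2})$.

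If $\ell$ is one of $f$, $RTf$, $R\overline{Tf}$, $RGR'Tf$, every derivative of $\ell_xv_y$ is $O_\prec(\beta_x^2+\beta_y^2)$. Hence
\begin{equation}\label{eq:crude}
\cE_2\prec W^{-1/2},\qquad\cE_3\prec W^{-1},\qquad\cE_4\prec W^{-3/2}.
\end{equation}
A term $-f^T\Delta R$ in $\partial\ell^T$, with $f$ and $R$ bounded but possibly random, contributes
\begin{equation}\label{eq:contr}
-\E\,f^T\cS[R]v+O_\prec(W^{-1})
\end{equation}
to the double sum in \eqref{eq:cum}.

For traces, the same expansion has $(TR)_{yx}/W$ in place of $\ell_xv_y$. Each term of the second derivative then contains an $xy$ or $yx$ entry of a bounded matrix, and the moduli of such entries have sum $O(W^{3/2})$. Hence
\begin{equation}\label{eq:trace}
W^{-1}\E\Tr R(Q+DT)\prec W^{-1}.
\end{equation}

\subsection{The one-step estimates}

The following quantities depend only on $z$ and $\Gamma$:
\begin{gather*}
g:=\av\Gamma-m,\qquad h:=\E\av G-m,\qquad h^+:=\E\av G^+-m,\\
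t:=\av{\Gamma^2},\qquad\kappa:=s+\theta\theta^+m^2,\qquad\tilde\kappa:=s+\theta\theta^+|m|^2,\\
a:=\varrho^{-1}\Im\av\Gamma-\tau\av{\Gamma^*\Gamma},\qquad
\lambda:=\frac{\theta\tau^+|m|^2}{\tau-(1-a)\tilde\kappa}.
\end{gather*}
We have $0\le a\le C$ and $\tau-\tilde\kappa=\theta(1-\theta^+|m|^2)\ge\theta\tau^+$. Therefore
\begin{equation}\label{eq:lambda}
c\le\lambda\le e^{-ca},\qquad\text{and }\lambda=1\text{ if }\eta=a=0 .
\end{equation}

\begin{lemma}\label{lem:stab}
There is $\epsilon_0>0$ such that, if $n$ is large and $|g|+|h|+|h^+|\le\epsilon_0$, then $|1-t\kappa|\ge\theta+c$ and
\[
|h^+|\le(1-c)|g|+O_\prec(W^{-1}),\qquad |h|\le C|g|+O_\prec(W^{-1}).
\]
\end{lemma}

\begin{proof}
We have $|\kappa|^2=\tilde\kappa^2-4s\theta\theta^+\varrho^2$ and $\tilde\kappa\le(1-\theta)^2+o(1)$. So $|\kappa|\le(1-\theta)^2-c$. Also $|t|\le\av{\Gamma^*\Gamma}\le(1+C|g|)/\tau$, and $\tau\to1-\theta$. This proves the first claim.

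By $G-M=-MQM$, \eqref{eq:trace} and \eqref{eq:conc}, up to errors $O_\prec(W^{-1})$,
\[
h^+=\theta^+mh(m+h^+),\qquad h=g+(sh+\theta h^+)\E\av{\Gamma G},
\]
and $\E\av{\Gamma G}=t+O(|h|+|h^+|)$. Hence $h^+=\theta^+m^2h$ and $(1-t\kappa)h=g$, up to errors $O(\epsilon_0(|h|+|h^+|))+O_\prec(W^{-1})$. The lemma follows since $|\theta^+m^2|\le\theta$.
\end{proof}

We call $\Gamma$ \emph{regular} if $|g|+|h|+|h^+|\prec W^{-1}$. For a unit vector $b$ in layer $n$, we call the pair $(\Gamma,b)$ \emph{flat} if
\[
\max_x|\Gamma_{xx}-m|+\max_x|b_x|\prec W^{-1/2},\qquad\sum_xb_x\prec1 .
\]

\begin{proposition}\label{prop:step}
Let $\Gamma$ be admissible and regular, and let $b$ be a unit vector in layer $n$. Put $b^+:=P^+Tb$ and $\Gamma^+:=P^+GP^+$.
\begin{enumerate}
\item For bounded deterministic $f,f'$, we have $f^TQf'\prec W^{-1/2}$.
\item We have $(\tau^+/\tau)\|b^+\|^2=\lambda+O_\prec(W^{-1/2})$, and $(\Gamma^+,b^+/\|b^+\|)$ is flat.
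\item We have
\begin{align*}
|(b^+)^Tb^+|&\le(1-c)|b^Tb|+O_\prec(W^{-1/2}),\\
|(b^+)^T\Gamma^+b^+|&\le(1-c)|b^T\Gamma b|+O_\prec(|b^Tb|+W^{-1/2}).
\end{align*}
\item If $(\Gamma,b)$ is flat, then $(\tau^+/\tau)\E\|b^+\|^2=\lambda+O_\prec(W^{-1})$.
\item If, moreover, $\eta=a=0$ and $|b^Tb|+|b^T\Gamma b|\prec W^{-1/2}$, then $Z:=b^TQb$ satisfies
\[
\E Z\prec W^{-3/2},\qquad W\,\E(\Im Z)^2=\tau^2/\theta+o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
1. Regularity, \eqref{eq:conc} and \eqref{eq:trace} give $\|D\|\prec W^{-1}$ and $W^{-1}\Tr R(G-M)\prec W^{-1}$. Claim (1) follows from \eqref{eq:cum}, \eqref{eq:crude} and \eqref{eq:conc}.

Put $\sigma:=\diag(s,\theta^+)$, so that $S_{xy}=\sigma_{yy}/W$ for $x$ in layer $n$. Below, $\Pi$ denotes either $P$ or $P^+$, and $v:=Tb=b-MQb$.

2. Let $b'$ be a bounded vector in layer $n$, and let $v':=Tb'$. We have $v'^T\Pi v=v'^T\Pi b-\ell^TQb$, with $\ell^T=v'^T\Pi M$ and $\partial\ell^T=-v'^T\Delta G\Pi M$. By \eqref{eq:cum}--\eqref{eq:contr} and Step 1,
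\[
v'^T\Pi v=b'^T\Pi b+v'^T\cS[M\Pi M]v+O_\prec(W^{-1/2}).
\]
Now $\cS[MPM]=t\sigma$ and $\cS[MP^+M]=\theta m^2P$. We solve the resulting pair of linear equations. With $\chi:=\theta m^2/(1-t\kappa)$,
\begin{equation}\label{eq:bil}
v'^TPv=\frac{b'^Tb}{1-t\kappa}+O_\prec(W^{-1/2}),\qquad
v'^TP^+v=\chi\,b'^Tb+O_\prec(W^{-1/2}).
\end{equation}
Since $|\chi|\le1-c$, this gives the first bound in (3).

Next take $\ell^T=v^TP^+G\Pi M$. Its derivative has two terms, and we obtain
\begin{multline*}
v^TP^+G\Pi v=v^TP^+G\Pi b+v^TP^+G\,\cS[M\Pi M]v\\
+\E\,v^T\cS[GP^+G\Pi M]v+O_\prec(W^{-1/2}).
\end{multline*}
The expectation is $O_\prec(|b^Tb|+W^{-1/2})$ by \eqref{eq:bil}. So we have the same linear system, now with the source $v^TP^+Gb=v^TP^+T(\Gamma b)$. By \eqref{eq:bil}, this source equals $\chi\,b^T\Gamma b+O_\prec(W^{-1/2})$. Hence $(b^+)^T\Gamma^+b^+=\chi^2b^T\Gamma b+O_\prec(|b^Tb|+W^{-1/2})$, which completes (3).

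3. Take $\ell^T=v^*\Pi M$. In the same way, with $\tilde t:=\av{\Gamma^*\Gamma}=(1-a)/\tau+O_\prec(W^{-1})$,
\begin{equation}\label{eq:sesq}
\E\|Pv\|^2=1+\tilde t\,\E\,v^*\sigma v+\text{error},\qquad
\E\|P^+v\|^2=\theta|m|^2\,\E\|Pv\|^2+\text{error}.
\end{equation}
The errors are $O_\prec(W^{-1})$, apart from the terms $\cE_2\prec W^{-1/2}$ of this expansion and of the expansion of $\E\,b^*v=1-\E\,b^*MQb$. Solving \eqref{eq:sesq} gives the first claim in (2). Flatness follows from (1), because $b^+=-mP^+Qb$ and $\Gamma^+=m-m^2P^+QP^+$.

4. Let $(\Gamma,b)$ be flat. By (1), $v_y\prec W^{-1/2}$ and $G_{yy}-m\prec W^{-1/2}$, and the sum of the $v_y$ over either layer is $O_\prec(1)$. Thus, over either layer,
\begin{equation}\label{eq:flat}
\sum_yG_{yy}v_y\prec1,
\end{equation}
and the same holds if either factor is conjugated.

We reexamine the terms $\cE_2$ of Step 3. Those with $x=y$ contribute $O_\prec(W^{-3/2})$. Those containing an $xy$ or $yx$ entry of a bounded matrix $R$ are bounded by $W^{-3/2}\sum(\beta_x^2+\beta_y^2)(|R_{xy}|+|R_{yx}|)\prec W^{-1}$. With $R:=M\Pi\overline G$, the remaining terms are multiples of
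\[
\ell_xG_{xx}\cdot G_{yy}v_y,\qquad R_{xx}v_x\cdot G_{yy}\bar v_y,\qquad R_{xx}\bar v_x\cdot\overline G_{yy}v_y .
\]
Their sums over $x$ are $O_\prec(W^{1/2})$, and their sums over $y$ are $O_\prec(1)$ by \eqref{eq:flat}. So $\cE_2\prec W^{-1}$, and (4) follows from \eqref{eq:sesq}.

5. For the mean in (5), take $\ell=b$. By (1), $b^Tv\prec W^{-1/2}$, so $b^T\cS[G-m]v\prec W^{-3/2}$. By \eqref{eq:bil},
\[
W\,b^T(S'\circ G)v=(T\Gamma b)^T\sigma v-s\sum_xb_xG_{xx}v_x\prec W^{-1/2}.
\]
In $\cE_2$ and $\cE_3$, terms with $x=y$ are again negligible. The sum in $\cE_2$ consists of
\[
\sum b_xG_{xy}^2v_y,\qquad\sum b_xv_xG_{xy}G_{yy},\qquad\sum b_xG_{xx}G_{yy}v_y .
\]
Each is $O_\prec(1)$. For the first, use $\sum|G_{xy}|^2\prec W$. For the second, the vectors $(b_xv_x)_x$ and $(G_{yy})_y$ have norms $O_\prec(W^{-1/2})$ and $O_\prec(W^{1/2})$. For the third, use \eqref{eq:flat} and its analogue for $b$.

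In $\cE_3$, the terms containing $G_{xy}$ contribute $O_\prec(W^{-3}\sum|G_{xy}|)\prec W^{-3/2}$. The only other term is $b_xv_xG_{xx}G_{yy}^2$, which contributes $O_\prec(W^{-1}(|b^Tv|+W^{-1/2}))$. With \eqref{eq:crude}, this proves $\E Z\prec W^{-3/2}$.

6. For the variance, take $\ell=\overline Zb$. We have $Z\prec W^{-1/2}$ and $\partial_{xy}Z=2v_xv_y$ for $x\ne y$. All derivatives of $Z$ are $O_\prec(W^{-1})$. In $\cE_2,\cE_3,\cE_4$, the terms in which $\overline Z$ is differentiated contribute $O_\prec(W^{-3/2}W^2W^{-2})$. The others contribute $O_\prec(W^{-1/2}W^{-1})$, by Step 4. Therefore
\[
W\E|Z|^2=2\,\E\,(v^*b)(v^*\sigma v)+O_\prec(W^{-1/2})
=\frac{2\tau\tilde\kappa}{\tau-\tilde\kappa}+O_\prec(W^{-1/2}),
\]
where we used \eqref{eq:sesq}. Similarly, $W\E Z^2=2\,\E(v^Tb)(v^T\sigma v)+O_\prec(W^{-1/2})\prec W^{-1/2}$. Finally, $\tilde\kappa=\tau^2+o(1)$ and $\tau-\tilde\kappa=\theta\tau+o(1)$.
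\end{proof}

\section{The approximating densities: Estimates at all energies}\label{sec:density}

We now apply Section \ref{sec:step} to $\Gamma_n(z)$ and $b=u_n^x/\|u_n^x\|$. If $u_n^x(z)=0$, then $u^x_{n+1}(z)=0$ whenever $T$ exists, and we disregard this trivial case. By conditioning, the estimates hold for each fixed $z\in\cD$. For discrete entries we need more.

\begin{lemma}\label{lem:net}
The estimates of Lemma \ref{lem:apriori}, of \eqref{eq:conc} for $\av G$ and $\av G^+$, and of Proposition \ref{prop:step}(1)--(3), with $f=f'=b$ in (1), hold w.o.p.\ simultaneously for all $E\in[-E_0,E_0]$ and $x\le N_n$. For the proposition, $E$ ranges over the energies at which $\Gamma_n(E)$ is regular.
\end{lemma}

\begin{proof}
On the real axis, $E=-m-1/m$ and $\overline m=1/m$. So the entries of $\Gamma_n$, and of the projection onto $u_n^x$, are bounded rational functions of $m$ of degree at most $CN_n$. Their real and imaginary parts are constant or take each value at most $CN_n$ times. Hence they have total variation at most $CN_n$.

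The curve formed by $E$ and these two matrices thus has length at most $n^C$. For every $D$, it contains an $\cF_n$-measurable $n^{-D}$-net with at most $n^{C+D}$ points. Conditionally on $\cF_n$, the estimates hold w.o.p.\ at all points of the net. On the event of Lemma \ref{lem:apriori}, all the quantities involved are Lipschitz in $(E,\Gamma,b)$ with constants at most $n^C$, and so are the regularized expectations. The phase of $b$ plays no role. Taking $D$ large extends the estimates to the whole curve.
\end{proof}

The next lemma shows that the recursion forgets its initial condition. Its deterministic part is a local stability estimate for a vector Dyson equation; compare \cite{aek}.

\begin{lemma}\label{lem:regular}
The matrix $\Gamma_n(z)$ is regular, for each fixed $z\in\cD$ and also simultaneously for all $z\in[-E_0,E_0]$.
\end{lemma}

\begin{proof}
1. Fix $K$ and condition on $\cF_{n-K}$. By Lemma \ref{lem:apriori} and $G_{k+1}=\widehat G_k-\widehat G_kQ\widehat G_k$, the compression of $G_n$ to the layers $n-K,\dots,n$ has norm at most $C_K$ w.o.p. It is determined by $z$, $\Gamma_{n-K}$ and the new entries. We regularize it as before.

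Its normalized trace over layer $n-j$ concentrates as in \eqref{eq:conc}. Let $m_j$ be the conditional expectation of this trace. Take the normalized trace of $G_n^{-1}G_n=1$ over layer $n-j$ and apply the cumulant expansion. As $n\to\infty$, along any sequence of energies and conditionings, every limit point of $(m_0,\dots,m_K)$ satisfies $\Im m_j\ge0$ and
\begin{equation}\label{eq:dyson}
-1/m_j=z+\sum_i\mathsf S_{ji}m_i+(1-\theta)m\,1_{j=0},\qquad0\le j<K .
\end{equation}
Here $\mathsf S$ is symmetric and tridiagonal, with $\mathsf S_{j,j+1}=\theta$, $\mathsf S_{00}=0$, and $\mathsf S_{jj}=1-2\theta$ for $j\ge1$.

2. We show that \eqref{eq:dyson} implies $|m_0-m|+|m_1-m|\le Ce^{-cK}$. Let $y_j:=\Im m_j$. Imaginary parts give, for $j<K$,
\[
y_j>0,\qquad(\mathsf Sy)_j\le y_j/|m_j|^2,\qquad|m_j|\le C .
\]
From $2p_ip_j\le p_i^2y_j/y_i+p_j^2y_i/y_j$ we get, for real $p$ supported in $[0,K-1]$,
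\begin{equation}\label{eq:ground}
\sum_{i,j}\mathsf S_{ij}p_ip_j\le\sum_jp_j^2/|m_j|^2 .
\end{equation}
The differences $d_j:=m_j-m$ satisfy $d_j=mm_j(\mathsf Sd)_j$. Put $p_j:=|d_j|^2$. For $1\le j<K$,
\[
(\mathsf Sp)_j-|(\mathsf Sd)_j|^2=\sum_i\mathsf S_{ji}|d_i-(\mathsf Sd)_j|^2\ge(1-2\theta)\,p_j\Big|1-\frac1{mm_j}\Big|^2 .
\]
Since $|mm_j-1|\ge\varrho$, it follows that $(1+c)p_j\le|m_j|^2(\mathsf Sp)_j$. This also holds for $j=0$, because $p_0\le\theta|m_0|^2(\mathsf Sp)_0$.

Multiply by $p_j/|m_j|^2$, sum over $j\le l<K$, and apply \eqref{eq:ground} to $p\,1_{[0,l]}$. With $U_l:=\sum_{j\le l}p_j^2$, we find $cU_l\le p_lp_{l+1}\le U_l^{1/2}p_{l+1}$. Hence $U_{l+1}\ge(1+c^2)U_l$. As $U_{K-1}\le CK$, the claim follows.

3. Choose $K$ large. Steps 1 and 2, applied at $n$ and $n+1$, give $|g_n|+|h_n|+|h_n^+|\le\epsilon_0$ w.o.p. A net for $\Gamma_{n-K}$, as in Lemma \ref{lem:net}, makes this simultaneous in $E$. Lemma \ref{lem:stab} and \eqref{eq:conc} now give $|g_{k+1}|\le(1-c)|g_k|+O_\prec(W_k^{-1})$. Iterating over the last $\log^2n$ steps gives $g_n\prec W_n^{-1}$. Lemma \ref{lem:stab} then bounds $h_n$ and $h_n^+$.
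\end{proof}

\subsection{Moments and a Wegner estimate}

For real $E$, write $I^x_{n+1}=(1+\zeta_n)I^x_n$. Let $\hat\zeta_n$ equal $\zeta_n$ if $|\zeta_n|\le W_n^{-3/7}$, and zero otherwise.

\begin{proposition}\label{prop:mart}
There is a deterministic sequence $\epsilon_n\to0$ such that w.o.p.\ the following hold for all $|E|\le E_0$ and $x\le N_n$ with $I_n^x(E)\neq0$.
\begin{enumerate}
\item We have $\|Y\|+\|Q\|\le C$ and $\zeta_n=\hat\zeta_n$.
\item If the layer of $x$ is at most $n-\log^2n$, then
\[
|\E_n\hat\zeta_n|\le W_n^{-5/4},\qquad|W_n\E_n\hat\zeta_n^2-4w\gamma(E)|\le\epsilon_n .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:rec}, $\zeta_n=-\Im Z/(\tau_n\varrho)$. So (1) follows from Lemmas \ref{lem:net} and \ref{lem:regular}.

At real energies, $a=0$ by \eqref{eq:ward}, and thus $\|b^+\|=1+o(1)$ w.o.p. Hence the contractions of Proposition \ref{prop:step}(3) persist after normalizing $b^+$. Apply the first of them over the last $\log^2n$ steps, and the second over the later half of these steps. This gives $|b^Tb|+|b^T\Gamma_nb|\prec W_n^{-1/2}$ for all $E$. The pair $(\Gamma_n,b)$ is flat by Proposition \ref{prop:step}(2) at the previous step. Proposition \ref{prop:step}(5) now gives (2), since $1/(\theta\varrho^2)=4w\gamma(E)$.
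\end{proof}

Fix $n_0$. Let $\Omega_n\in\cF_n$ be the event that, at each step $j$ with $n_0\le j<n$, the matrix $B_j^T$ is injective and the conclusions of Proposition \ref{prop:mart} hold. Let $\Omega:=\bigcap_n\Omega_n$. Then $\P(\Omega)\to1$ as $n_0\to\infty$. \emph{The event $\Omega$ does not depend on the energy.} On $\Omega$, we have $f_x=e_x$ for $x>N_{n_0}$.

\begin{corollary}\label{cor:mom}
Let $0<q\le2$, $n_0\le k\le n$, $x\le N_k$ and $|E|\le E_0$. Then, with $o(1)\to0$ uniformly as $j\to\infty$,
\begin{equation}\label{eq:mom}
\E_k\{1_{\Omega_n}I_n^x(E)^q\}\le C\,1_{\Omega_k}I_k^x(E)^q\exp\sum_{j=k}^{n-1}\frac{2w\gamma(E)\,q(q-1)+o(1)}{W_j}.
\end{equation}
If $\alpha\ge\frac12$, then for every $\cF_k$-measurable open set $U\subset(-E_0,E_0)$,
\begin{equation}\label{eq:wegner}
\E_k\{1_\Omega\,\mu_x(U)\}\le C\,1_{\Omega_k}\int_UI_k^x(E)\,dE .
\end{equation}
\end{corollary}

\begin{proof}
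On $\Omega_{j+1}$ we may replace $\zeta_j$ by $\hat\zeta_j$. Expand $\E_j(1+\hat\zeta_j)^q$ to second order; the remainder is $O(W_j^{-9/7})$. There are $O(\log^2j)$ steps at which $x$ is too recent for Proposition \ref{prop:mart}(2), and together they contribute a bounded factor. This proves \eqref{eq:mom}.

For $q=1$, each of the other steps costs at most $1+W_j^{-5/4}$. The product of these factors converges when $\delta\ge1$. By \eqref{eq:weak}, $\pi\mu_x(U)\le\liminf_n\int_UI_n^x$, and Fatou's lemma gives \eqref{eq:wegner}.
\end{proof}

If $x$ lies in layer $k$, then $I_k^x\le C$, so the right side of \eqref{eq:wegner} is at most $C|U|$.

\subsection{A diffusive bound}

\begin{proposition}\label{prop:diff}
Let $\alpha=\frac12$. Almost surely, for every $x$ and all $\epsilon,D>0$, the following holds for all sufficiently small dyadic $\eta$:
\[
\sup_{|E|\le E_0}\|u^x_n(E+i\eta)\|\le\eta^D,\qquad n=n(\eta):=\lceil\eta^{-1/2-\epsilon}\rceil .
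\]
\end{proposition}

\begin{proof}
The function $u_n^x$ is Lipschitz in $E$ with constant $C\eta^{-2}$. By the Borel--Cantelli lemma, it suffices to prove the bound w.o.p.\ at a fixed $z=E+i\eta$. We consider the steps $k$ with $n_1:=\lceil\eta^{-1/2}\rceil\le k<n$. Put
\[
p_k:=\tau_k\|u_k^x\|^2,\qquad L_k:=\sum_{y\le N_k}\|u_k^y\|^2=\|G_kP_k\|_{\rm HS}^2,\qquad l_k:=\tau_kL_k .
\]
By \eqref{eq:ward}, $a_k=\eta L_k/(\varrho W_k)$. By Lemma \ref{lem:regular}, w.o.p.\ $L_k\ge\|\Gamma_k\|_{\rm HS}^2\ge cW_k$.

For $y\le N_{k-1}$, the normalized vector $u_k^y$ forms a flat pair with $\Gamma_k$. Proposition \ref{prop:step}(2),(4) therefore gives, w.o.p.,
\[
p_{k+1}=(\lambda_k+\xi_k)p_k,\qquad l_{k+1}\ge(\lambda_k+\xi_k')l_k+cW_k .
\]
Here $\xi_k$ and $\xi'_k$ are $O_\prec(k^{-1/2})$, with conditional means $O_\prec(k^{-1})$. In the second inequality, the sites $y$ of layer $k$ cause an error $O_\prec(W_k^{1/2})$. It is absorbed by the contribution $\tau_{k+1}\|\Gamma_{k+1}\|_{\rm HS}^2\ge cW_k$ of the new layer.

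By \eqref{eq:lambda} and $a_k+W_k/l_k\ge2\sqrt\eta$,
\[
\log\frac{p_{k+1}^2}{l_{k+1}}-\log\frac{p_k^2}{l_k}\le-c\sqrt\eta+2\log\Big(1+\frac{\xi_k}{\lambda_k}\Big)-\log\Big(1+\frac{\xi'_k}{\lambda_k}\Big).
\]
Truncate $\xi_k,\xi_k'$ and apply Azuma's inequality. Since $\sum_{k<n}1/k\prec1$, the sum of the last two terms over $n_1\le k<n$ is $O_\prec(1)$. The first terms add up to at most $-c\eta^{-\epsilon}$. Finally, $p_{n_1}^2/l_{n_1}\le\eta^{-2}$ and $l_n\le W_n\eta^{-2}$. Hence $p_n\le\exp(-c\eta^{-\epsilon})$ w.o.p.
\end{proof}

\section{Localization and continuous spectrum: Proofs of the theorems}\label{sec:proofs}

Since $E_0<2$ and $n_0$ are arbitrary, it suffices to argue on $\Omega$ and in $(-E_0,E_0)$. The vectors $f_x$ span a dense subspace of $\cN^\perp$. Fix one of them, $f=f_{x_0}\neq0$, and drop the index $x_0$ from $\mu$, $u_n$ and $I_n$. We condition on $\cF_k$ for some $k\ge n_0$ with $x_0\le N_k$. The continuous function $I_k$ is then bounded, and constants may depend on its bound.

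Let $\varphi_E(x)$ be the Radon--Nikodym derivative of $\av{e_x,1_{\bullet}(H)f}$ with respect to $\mu$. For $\mu$-almost every $E$, the sequence $\varphi_E$ is a real solution of $H\varphi=E\varphi$ with $f^T\varphi_E=1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:phi}
\varphi_E(x)^2\,d\mu(E)\le d\mu_x(E).
\end{equation}
If $\varphi_E\in\ell^2$, then $E$ is an eigenvalue. So $\mu$ is pure point on any set where $\varphi_E\in\ell^2$ almost everywhere.

At an atom of $\mu$, the vector $\varphi_E$ is a multiple of $1_{\{E\}}(H)f$. As $x_0$ varies, these vectors span the eigenspaces of $H'$. By Gram--Schmidt orthogonalization, it is enough to prove the decay estimates for $\varphi_E$.

For $\alpha\le\frac12$, \eqref{eq:phi} gives $\|P_n\varphi_E\|\le n^2$ for $\mu$-almost every $E$ and all large $n$. Let $z=E+i\eta$, and pair $G_n(z)f$ with $G_n(z)^{-1}P_{\le n}\varphi_E$. The result is $f^T\varphi_E=1$. The eigenvalue equation then gives
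\begin{equation}\label{eq:green}
1\le\eta\,\|G_n(z)f\|\,\|P_{\le n}\varphi_E\|+Cn^2\|u_n(z)\| .
\end{equation}

\subsection{The noncritical exponents}

\begin{proof}[Proof of Theorem \ref{thm:1}]
1. Let $\alpha>\frac12$, so that $\sum1/W_j<\infty$. By \eqref{eq:mom} with $q=2$ and Fatou's lemma, $\liminf_n\int_{-E_0}^{E_0}I_n^2\,dE<\infty$ almost surely on $\Omega$. By \eqref{eq:weak}, $\mu$ has a square-integrable density on $(-E_0,E_0)$. This proves (2).

2. Let $\alpha<\frac12$. Both $\sum_{j\le n}1/W_j$ and $\sum_{n\le j\le2n}1/W_j$ are of order $n^{1-\delta}$. By \eqref{eq:green} with $\eta=0$, $\mu$-almost every $E\in(-E_0,E_0)$ belongs, for all large $n$, to
\[
U_n:=\{E\in(-E_0,E_0):I_n(E)>n^{-5}\}.
\]
By \eqref{eq:mom} with $q=\frac12$, there is $c_1>0$ such that, almost surely on $\Omega$, eventually $|U_n|\le\eta_n:=\exp(-c_1n^{1-\delta})$.

The function $I_n$ is rational in $m$, of degree at most $CN_n$. So, when $|U_n|\le\eta_n$, the set $U_n$ is covered by at most $n^C$ intervals $J\subset[-E_0,E_0]$ of length $\eta_n$. These intervals are $\cF_n$-measurable.

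3. Fix such a $J$ and a site $x$ in layer $n>n_0$. On $\Omega$, \eqref{eq:quasi} gives, for almost every $E\in J$,
\[
\mu_x(J)^{1/2}=\|1_J(H)e_x\|\le\eta_n\|G_{2n}(E)e_x\|+C\|u^x_{2n}(E)\| .
\]
Let $L_j:=\|G_jP_j\|^2_{\rm HS}$, so that $\int_{-E_0}^{E_0}L_j\,dE\le CN_j$. The recursion for $G_j$ gives
\[
\|G_{2n}e_x\|\le L_n^{1/2}+C\sum_{j=n}^{2n-1}(1+L_j^{1/2})\|u_j^x\| .
\]
Average over $E\in J$ and use the Cauchy--Schwarz inequality:
\[
\mu_x(J)^{1/2}\le\frac1{\eta_n}\int_J\Big(n^C\eta_n^{1/2}\sum_{j=n}^{2n}(1+I_j^x)+C(I^x_{2n})^{1/2}\Big)dE .
\]
We have $I_n^x\le C$. So \eqref{eq:mom} gives $\E_n1_\Omega I_j^x\le\exp(o(n^{1-\delta}))$ for $j\le2n$, and $\E_n1_\Omega(I^x_{2n})^{1/2}\le C\exp(-cn^{1-\delta})$.

Sum over $J$ and $x$, and apply the Borel--Cantelli lemma. Almost surely on $\Omega$, for large $n$, the sum of $\mu_x(U_n)$ over layer $n$ is at most $\exp(-cn^{1-\delta})$. By \eqref{eq:phi},
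\[
\sum_ne^{cn^{1-\delta}/2}\int_{U_n}\|P_n\varphi_E\|^2\,d\mu(E)<\infty .
\]
Together with Step 2, this proves (1).
\end{proof}

\subsection{The critical exponent}

From now on $\alpha=\frac12$. Then $\sum_{j\le n}1/W_j\sim w^{-1}\log n$, and \eqref{eq:mom} becomes
\begin{equation}\label{eq:critmom}
\E\{1_{\Omega_n}I_n(E)^q\}\le n^{2\gamma(E)q(q-1)+o(1)} .
\end{equation}

\begin{lemma}\label{lem:growth}
Almost surely, for $\mu$-almost every $E\in(-2,2)$,
\[
\|P_{(n,2n]}\varphi_E\|^2\le n^{2-2\gamma(E)+o(1)}\qquad\text{as }n\to\infty\text{ along powers of }2 .
\]
\end{lemma}

\begin{proof}
Let $J\subset(-E_0,E_0)$ be an open interval on which $\gamma\ge\gamma_0$, and let $0<\beta<2\gamma_0$. For $q<1$, \eqref{eq:wegner} and \eqref{eq:critmom} give
\[
\E\,1_\Omega\,\mu\{E\in J:I_n(E)<2n^\beta\}\le Cn^{\beta(1-q)}\,\E\,1_{\Omega_n}\!\int_JI_n^q\le n^{(1-q)(\beta-2\gamma_0q)+o(1)} .
\]
For $q$ close to one, this is summable over dyadic $n$. So $\mu$-almost every $E\in J$ eventually lies in $U_n:=\{E\in J:I_n(E)>n^\beta\}$.

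The set $U_n$ is open and $\cF_n$-measurable, and $|U_n|\le\pi n^{-\beta}$. Apply \eqref{eq:wegner} to each of the $O(n^2)$ sites in the layers $(n,2n]$, with $k$ the layer of that site. By \eqref{eq:phi},
\[
\E\,1_\Omega\int_{U_n}\|P_{(n,2n]}\varphi_E\|^2\,d\mu(E)\le Cn^{2-\beta}.
\]
Hence, for every $\epsilon>0$, $\|P_{(n,2n]}\varphi_E\|^2\le n^{2-\beta+\epsilon}$ for $\mu$-almost every $E\in J$ and all large dyadic $n$. Now let $J,\gamma_0,\beta,\epsilon$ run through countable families.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
1. Where $\gamma>1$, Lemma \ref{lem:growth} gives $\varphi_E\in\ell^2$ with the stated tails. This proves (1). Where $\gamma<1$, it gives
\begin{equation}\label{eq:norm}
\|P_{\le n}\varphi_E\|^2\le n^{2-2\gamma(E)+o(1)} .
\end{equation}
Let $F(z):=\av{f,(H-z)^{-1}f}$. We claim that, for $\mu$-almost every $E\in(-E_c,E_c)$,
\begin{equation}\label{eq:ImF}
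\Im F(E+i\eta)=\eta^{-\gamma(E)+o(1)}\qquad(\eta\downarrow0).
\end{equation}
By Harnack's inequality, it suffices to take $\eta$ dyadic. Let $z=E+i\eta$ and $n=\lceil\eta^{-1/2-\epsilon}\rceil$. By Proposition \ref{prop:diff} and \eqref{eq:quasi}, for every $D$ and all small $\eta$,
\begin{equation}\label{eq:approx}
\sup_{|E|\le E_0}\|(H-z)^{-1}f-G_n(z)f\|\le\eta^D .
\end{equation}

2. We prove the lower bound in \eqref{eq:ImF}. The last term of \eqref{eq:green} tends to zero. By \eqref{eq:approx}, $\eta\|G_n(z)f\|^2=\Im F(z)+o(1)$. So \eqref{eq:green} and \eqref{eq:norm} give
\[
\Im F(z)+o(1)\ge c\,\eta^{-1}n^{-2+2\gamma(E)-o(1)}\ge\eta^{-\gamma(E)+C\epsilon}.
\]

3. For the upper bound, take intervals $J''\Subset J'\Subset J\subset(-E_0,E_0)$ with $\gamma\le\gamma_1$ on $J$, and let $1<q\le2$. By \eqref{eq:approx}, $\Im F(\cdot+i\eta)$ is at most $C$ plus the Poisson integral of $I_n1_J$ on $J'$. By Young's inequality, \eqref{eq:critmom} and the Borel--Cantelli lemma, for small dyadic $\eta$,
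\[
\int_{J'}(\Im F(E+i\eta))^q\,dE\le C+C\int_JI_n^q\,dE\le\eta^{-\gamma_1q(q-1)-C\epsilon}.
\]
On an interval of length $\eta$, the values of $\Im F(\cdot+i\eta)$ are comparable, and the $\mu$-mass of the interval is at most $C\eta\Im F(\cdot+i\eta)$. Therefore
\[
\int_{J''}(\Im F(E+i\eta))^{q-1}\,d\mu(E)\le C\eta^{-\gamma_1q(q-1)-C\epsilon}.
\]
By the Borel--Cantelli lemma for $\mu$, eventually $\Im F(E+i\eta)\le\eta^{-\gamma_1q-C\epsilon/(q-1)}$ for $\mu$-almost every $E\in J''$. Let $\epsilon\to0$, then $q\to1$, and then shrink $J$. This proves \eqref{eq:ImF}.

4. Fix $E$ satisfying \eqref{eq:ImF}, and put $M(r):=\mu([E-r,E+r])$. Then $M(r)\le2r\Im F(E+ir)\le r^{1-\gamma-o(1)}$. For $r=\eta^{1-\epsilon}$, a dyadic decomposition now gives
\[
\Im F(E+i\eta)\le M(r)/\eta+\eta\,r^{-1-\gamma-o(1)} .
\]
The last term is negligible compared with \eqref{eq:ImF}. Hence $M(r)\ge r^{(1-\gamma)/(1-\epsilon)+o(1)}$, and the local dimension is $1-\gamma(E)$. This number lies strictly between $0$ and $1$. So $\mu$ has neither atoms nor an absolutely continuous part in $(-E_c,E_c)$, which proves (2).

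5. We turn to (3), with $\eta=1/T$. Replacing $T$ by the next power of $2$ loses at most a factor $2$, so we may take $\eta$ dyadic. For each of the two projections, the vectors $\psi$ for which the limit vanishes form a closed subspace.

First let $\psi=\phi(H)f$ with $\phi\in C_c(-E_0,E_0)$. By Parseval's identity, the average involving $P_{>n}$ equals
\[
\frac\eta\pi\int\|P_{>n}(H-E-i\eta)^{-1}\phi(H)f\|^2\,dE .
\]
Replacing $\phi(H)$ by $\phi(E)$ causes an error that tends to zero, because
\[
\iint\frac{\eta\,|\phi(E')-\phi(E)|^2}{(E-E')^2+\eta^2}\,dE\,d\mu(E')\to0 .
\]
What remains tends to zero by \eqref{eq:approx}, for $n=\lceil\eta^{-1/2-\epsilon}\rceil$. As $\epsilon$ is arbitrary, this settles the outer projection.

6. Now let $n=\lfloor\eta^{-1/2+\epsilon}\rfloor$. By \eqref{eq:norm} and \eqref{eq:ImF}, up to a $\mu$-null set, $(-E_c,E_c)$ is a countable union of Borel sets $K$ of the following kind. There are $\gamma_0<1$, $0<\epsilon'<\epsilon(1-\gamma_0)$ and $C$ such that, for all $E\in K$, $\eta\le1$ and $n\ge1$,
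\[
\Im F(E+2i\eta)\le C\eta^{-\gamma_0-\epsilon'},\qquad\|P_{\le n}\varphi_E\|^2\le Cn^{2-2\gamma_0+\epsilon'}.
\]
Borel subsets of $K$ are of the same kind, so it suffices to treat $\psi=1_K(H)f$. The average involving $P_{\le n}$ equals
\[
\int_K\int_K\frac{4\eta^2\,\av{P_{\le n}\varphi_E,P_{\le n}\varphi_{E'}}}{(E-E')^2+4\eta^2}\,d\mu(E)\,d\mu(E')
\le C\eta^{1-\gamma_0-\epsilon'}n^{2-2\gamma_0+\epsilon'} .
\]
The right side is at most $C\eta^{2\epsilon(1-\gamma_0)-2\epsilon'}$, which tends to zero. This proves (3).
\end{proof}

\end{document}
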